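# A MATRIX-FREE PROOF OF THE CONVERGENCE OF DYNAMIC BANZHAF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dynamic Banzhaf estimates feature importance by regressing a model's output on random masks, with a separate probability for each feature. Its main guarantee is that on the order of $\epsilon^{-2}M^2\sigma^2d^3\gamma^4\log(4/\delta)$ masks give error $\epsilon$ with probability $1-\delta$. The existing argument uses matrix concentration and an imported perturbation analysis of the inverse Gram matrix. We give a short, self-contained proof that uses no matrices. One identity expresses the error of each coefficient as a sampling error, and one scalar tail bound controls all these errors. The proof covers the regression with or without an intercept, has explicit constants, and improves the rate by a factor of at least $d$.

## 1 INTRODUCTION

Feature attribution explains a prediction by assigning a score to each input. Game-theoretic scores average a feature's marginal contribution over exponentially many coalitions, so in practice they are estimated from a sample, often by linear regression. A user then needs to know how many samples make the explanation reliable.

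Dynamic Banzhaf (Anonymous, n.d.), which we call the source paper, lets feature $i$ join a coalition independently with probability $w_i$. Its Theorem 1, a known characterization, identifies the scores with the coefficients of a population regression. Its main result, Theorem 2, bounds the number of samples needed to estimate them. The argument solves the sampled regression by inverting a random matrix, and must then control that inverse.

Solving the regression is unnecessary. In the population, each normal equation involves only one coefficient. Substituting the sampled solution into these equations therefore displays its error one coordinate at a time. From this observation we obtain three results:

- We prove both theorems of the source paper from one identity. The only probabilistic inequalities needed are Markov's inequality and the union bound.
- The same proof gives a stronger convergence rate, for every least-squares solution, with or without an intercept.
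- We give the constant in the original sample bound. It is absolute for all $\epsilon\le 2Md$, and we show that no absolute constant works for unbounded $\epsilon/M$.

## 2 RELATED WORK

### 2.1 REGRESSION-BASED BANZHAF VALUES

Hammer & Holzman (1992) obtain the Banzhaf value from the best affine approximation of a game. Ding et al. (2010) solve the approximation problem for independent players with arbitrary probabilities, using an orthonormal basis. Marichal & Mathonet (2011) study the resulting weighted Banzhaf power index, which coincides with the Dynamic Banzhaf value. Theorem 1 below and the orthogonality behind it belong to these works.

For sampled regressions, Liu et al. (2024) treat $w_i=1/2$ with tools from randomized numerical linear algebra. Liu et al. (2026) derive mean squared error expansions for ridge-penalized estimators of probabilistic values.

### 2.2 CONVERGENCE OF LEAST SQUARES

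The source paper follows Tan et al. (2023), whose scheme goes back to the analysis of LIME by Garreau & von Luxburg (2020). The scheme has four steps: concentrate the Gram matrix, bound its limiting inverse, concentrate the cross moments, and combine these estimates through a perturbation inequality.

General analyses of least squares (Hsu et al., 2014; Kuchibhotla et al., 2019) control a whitened Gram matrix in operator norm, and separately control a random vector. They apply more widely than our argument and can give sharper rates.

The closest antecedent of our proof is Kuchibhotla et al. (2018). They bound the discrepancy in the normal equations by entrywise moment errors multiplied by an $\ell_1$ norm of the coefficients, and we borrow this device. Lounici (2008) makes a related coordinate-wise argument for the Lasso. Our tail bound is Bernstein's classical exponential-moment calculation (see Boucheron et al., 2013). What we add is the observation that these devices, with each feature's tolerance scaled by its standard deviation, prove the whole Dynamic Banzhaf theorem in a few lines. We assume no result from any of these works.

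## 3 METHOD

### 3.1 DEFINITION

Let $N=\{1,\dots,d\}$, and identify a coalition with its mask in $\{0,1\}^d$. Let $v:\{0,1\}^d\to\mathbb R$ satisfy $|v|\le M$, where $M>0$. Let $\mathbf z$ have independent coordinates $z_i\sim\mathrm{Ber}(w_i)$ with $0<w_i<1$. The Dynamic Banzhaf value of feature $i$ is

$$
\begin{aligned}
\psi_i&=\sum_{S\subseteq N\setminus i}\ \prod_{j\in S}w_j\prod_{j\in N\setminus(S\cup i)}(1-w_j)\,\big(v(S\cup i)-v(S)\big)\\
&=E[v\mid z_i=1]-E[v\mid z_i=0].
\end{aligned}\tag{1}
$$

In particular, $|\psi_i|\le 2M$. For $i\in N$, put $x_i=z_i-w_i$ and $\sigma_i=\sqrt{w_i(1-w_i)}$. As in the source paper, let

$$
\sigma^2=\max_{i\in N}\sigma_i^2,\qquad \gamma^2=\sum_{i\in N}\sigma_i^{-2}.
$$

These satisfy $\gamma\ge2$ and $\sigma^2\gamma^2\ge d$.

The source paper defines its regression with an intercept, but its convergence proof omits the intercept. To cover both versions, set $x_0=1$, $\sigma_0=1$ and $\psi_0=E[v]$. Let $I=N\cup\{0\}$ if an intercept is fitted, and $I=N$ otherwise. Coefficient vectors, including $\psi$, are indexed by $I$. Dropping coordinate $0$ can only reduce the errors bounded below.

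The residual of $\beta\in\mathbb R^I$ is the function

$$
r_\beta=v-\sum_{j\in I}\beta_jx_j .
$$

Write $E_n$ for the average over $n$ independent copies of $\mathbf z$. The estimate $\beta_n^*$ is any minimizer of $E_n[r_\beta^2]$.

### 3.2 CONVERGENCE OF THE CENTERED LINEAR REGRESSION

**Theorem 1 (Dynamic Banzhaf as a regression).** *For every $\beta\in\mathbb R^I$ and $i\in I$,*

$$
E[x_ir_\beta]=\sigma_i^2(\psi_i-\beta_i).\tag{2}
$$

*Consequently, $\psi$ is the unique minimizer of $E[r_\beta^2]$.*

Appendix A.1 contains the proof. The estimate $\beta_n^*$ makes the sample version of the left side of (2) vanish. Up to the factor $\sigma_i^2$, its error in coordinate $i$ is therefore a difference between a sample mean and a true mean. This leads to the main theorem.

**Theorem 2 (Convergence).** *Let $0<\delta<1$ and $L=\log(4d/\delta)$.*

*(a) If $n\ge128\,d\gamma^2L$, then with probability at least $1-\delta$, every minimizer satisfies*

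$$
\|\beta_n^*-\psi\|_2\le 32\,Md\gamma\sqrt{L/n}.\tag{3}
$$

*(b) For every $\epsilon>0$, we have $P(\|\beta_n^*-\psi\|_2\le\epsilon)\ge1-\delta$ whenever*

$$
n\ge C\,\epsilon^{-2}M^2\sigma^2d^3\gamma^4\log(4/\delta),\tag{4}
$$

*where $C=1024\max\{1,\ \epsilon^2/(2Md)^2\}$.*

Appendix A.2 contains the proof. Part (b) is Theorem 2 of the source paper with its constant made explicit. Part (a) is stronger: its $\epsilon$-dependent requirement is $n\ge1024\,\epsilon^{-2}M^2d^2\gamma^2L$, which is smaller than (4) by a factor of at least $d$.

No separate argument for invertibility is needed. The minimizers form an affine subspace, which must be a single point whenever (3) bounds it.

### 3.3 THE CONSTANT IN THE SAMPLE BOUND

The source paper states (4) in $\Omega$-notation for given constants $\epsilon$, $\delta$ and $M$. Our constant equals $1024$ whenever $\epsilon\le2Md$. This includes every informative tolerance, since the all-zero attribution already has error at most $2M\sqrt d$. For very large tolerances, some growth of $C$ is unavoidable, however ties between minimizers are broken.

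**Proposition 3 (Very large tolerances).** *With or without an intercept, no absolute constant $C$ makes Theorem 2(b) true for all values of the parameters.*

Appendix A.3 gives the counterexample. It plays no part in the proof of Theorem 2.

## 4 COMPARISON

### 4.1 INGREDIENTS

Table 1 lists what each route needs. The two concentration steps merge in our proof because, after scaling, every relevant moment has the form $E[x_if]$ with $|f|\le1$. The inversion step disappears because the right side of (2) involves only one coefficient.

Table 1: Ingredients of the convergence proofs.

| Task | Source paper, after Tan et al. | Operator-norm analyses | This paper |
|---|---|---|---|
| Moments of $x_ix_j$ | Matrix Hoeffding inequality | Tail bound for an operator norm | One scalar bound, proved here |
| Moments of $x_iv$ | A second Hoeffding bound | Tail bound for a vector norm | The same scalar bound |
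| Passing to coefficients | Norm and perturbation of an inverse | Whitening and an operator-norm inequality | Identity (2), triangle inequality, Cauchy–Schwarz |

### 4.2 THE ROLE OF THE MASK VARIANCE

Our proof also repairs a gap. Equation 23 of the source paper uses the variance $\sigma^2$ as the scale in Hoeffding's inequality. For the sample Gram matrix $\Sigma_n$ and its mean $\Sigma$, it asserts

$$
P(\|\Sigma_n-\Sigma\|_2\ge t)\le2\exp\big(-nt^2/(8\sigma^2)\big).
$$

Hoeffding's inequality requires an almost-sure bound in that position. For $d=n=1$, $w_1=10^{-3}$ and $t=1/2$, the left side is $10^{-3}$, while the right side is below $10^{-12}$. Our scalar calculation uses the variance only for small deviations, where this is valid.

## 5 CONCLUSION

The convergence of Dynamic Banzhaf follows from evaluating the population normal equations at the sampled solution and applying one scalar tail bound. The resulting proof is self-contained and improves the original rate. It uses only boundedness and orthogonality of the regressors, so weighted Banzhaf interaction indices are a natural next application.

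## REFERENCES

- Anonymous. Dynamic Banzhaf: Game-theoretic attribution with dynamic feature-wise probabilities. Manuscript under double-blind review, n.d.
- S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.
- G. Ding, R. F. Lax, J. Chen, P. P. Chen, and B. D. Marx. Transforms of pseudo-Boolean random variables. *Discrete Applied Mathematics*, 158:13–24, 2010.
- D. Garreau and U. von Luxburg. Explaining the explainer: A first theoretical analysis of LIME. arXiv:2001.03447, 2020.
- P. L. Hammer and R. Holzman. Approximations of pseudo-Boolean functions; applications to game theory. *Zeitschrift für Operations Research*, 36:3–21, 1992.
- D. Hsu, S. M. Kakade, and T. Zhang. Random design analysis of ridge regression. *Foundations of Computational Mathematics*, 14:569–600, 2014.
- A. K. Kuchibhotla, L. D. Brown, A. Buja, E. I. George, and L. Zhao. Valid post-selection inference in assumption-lean linear regression. arXiv:1806.04119, 2018.
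- A. K. Kuchibhotla, L. D. Brown, A. Buja, and J. Cai. All of linear regression. arXiv:1910.06386, 2019.
- Y. Liu, R. T. Witter, F. Korn, T. Alrashed, D. Paparas, C. Musco, and J. Freire. Kernel Banzhaf: A fast and robust estimator for Banzhaf values. arXiv:2410.08336, 2024.
- Z. Liu, K. Lee, Y. Zhang, and W. Tang. First-order efficiency for probabilistic value estimation via a statistical viewpoint. arXiv:2605.02827, 2026.
- K. Lounici. Sup-norm convergence rate and sign concentration property of Lasso and Dantzig estimators. arXiv:0801.4610, 2008.
- J.-L. Marichal and P. Mathonet. Weighted Banzhaf power and interaction indexes through weighted approximations of games. *European Journal of Operational Research*, 211(2):352–358, 2011.
- Z. Tan, Y. Tian, and J. Li. GLIME: General, stable and local LIME explanation. *Advances in Neural Information Processing Systems*, 36, 2023.

## A PROOFS

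### A.1 PROOF FOR THEOREM 1

Independence and centering give $E[x_ix_j]=0$ for $i\ne j$, and $E[x_i^2]=\sigma_i^2$. For $i\in N$, conditioning on $z_i$ gives

$$
E[x_iv]=w_i(1-w_i)\big(E[v\mid z_i=1]-E[v\mid z_i=0]\big)=\sigma_i^2\psi_i .
$$

For $i=0$, the equality $E[x_iv]=\sigma_i^2\psi_i$ holds by definition. Identity (2) follows by linearity.

The convex function $\beta\mapsto E[r_\beta^2]$ has partial derivatives $-2E[x_ir_\beta]$. By (2), they all vanish exactly when $\beta=\psi$. ∎

### A.2 PROOF FOR THEOREM 2

Dividing $v$ and $\epsilon$ by $M$, we may assume $M=1$. Put $t=\sqrt{8L/n}$. The hypothesis of (a) then reads $\gamma t\sqrt d\le1/4$.

**Sampling error.** We claim that, with probability at least $1-\delta$,

$$
|(E_n-E)[x_if]|\le t\sigma_i\qquad\text{for all } i\in I \text{ and } f\in\{v\}\cup\{x_j:j\in I\}.\tag{5}
$$

Let $Y=\pm x_if$, so that $|Y|\le1$ and $E[Y^2]\le\sigma_i^2$. Let $\lambda=t/(2\sigma_i)$, so that $\lambda\le\gamma t/2\le1$. Since $e^u\le1+u+u^2$ for $|u|\le1$,

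$$
E[e^{\lambda Y}]\le1+\lambda E[Y]+\lambda^2\sigma_i^2\le\exp\big(\lambda E[Y]+\lambda^2\sigma_i^2\big).
$$

Markov's inequality for $e^{n\lambda E_n[Y]}$ and independence of the samples give

$$
P\big((E_n-E)[Y]>t\sigma_i\big)\le e^{n(\lambda^2\sigma_i^2-\lambda t\sigma_i)}=e^{-nt^2/4}=\frac{\delta^2}{16d^2}.
$$

There are at most $2(d+1)(d+2)\le12d^2$ choices of $i$, $f$ and the sign. The union bound proves the claim.

**Coefficient error.** Fix a sample satisfying (5) and any minimizer $\beta$ of $E_n[r_\beta^2]$. Setting the partial derivatives to zero gives $E_n[x_ir_\beta]=0$. Hence (2), followed by (5) applied to each term of $r_\beta$, yields

$$
\sigma_i^2\,|\beta_i-\psi_i|=|(E_n-E)[x_ir_\beta]|\le t\sigma_i\,(1+\|\beta\|_1).\tag{6}
$$

Let $H=\|\beta-\psi\|_2$. Since $\|\psi\|_1\le1+2d$ and $|I|\le2d$, the triangle and Cauchy–Schwarz inequalities give $1+\|\beta\|_1\le4d+\sqrt{2d}\,H$. Divide (6) by $\sigma_i^2$ and take the Euclidean norm over $i\in I$. Using $\sum_{i\in I}\sigma_i^{-2}\le1+\gamma^2\le2\gamma^2$, we get

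$$
H\le\sqrt2\,\gamma t\,\big(4d+\sqrt{2d}\,H\big)\le4\sqrt2\,d\gamma t+\tfrac12H .
$$

Thus $H\le8\sqrt2\,d\gamma t=32\,d\gamma\sqrt{L/n}$, which proves (a).

**The original rate.** Put $\eta=\min\{\epsilon,2d\}$, so that $C\epsilon^{-2}=1024\,\eta^{-2}$. We have $\sigma^2\gamma^2\log(4/\delta)\ge d\log(4/\delta)\ge L$, where the last step uses $4^{d-1}\ge d$. Therefore (4) implies

$$
n\ge1024\,\eta^{-2}d^3\gamma^2L\ge256\,d\gamma^2L .
$$

Part (a) applies and bounds the error by $\eta/\sqrt d\le\epsilon$. This proves (b). ∎

### A.3 PROOF FOR PROPOSITION 3

Let $d=3m$ and $w_i=1/2$ for all $i$. For $0\le k<m$, set

$$
(b_{3k+1},\,b_{3k+2},\,b_{3k+3})=(2^k,\ 2^k,\ -2^{k+1}).
$$

Let $g=\sum_{j\in N}b_jz_j$. The coefficients sum to zero, so also $g=\sum_{j\in N}b_jx_j$. Let $v$ be $g$ clipped to $[-1,1]$, and take $M=2$.

Consider the following $d+1$ coalitions:

- $\emptyset$, $\{1\}$ and $\{2\}$;
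- $\{3k+1,3k+2,3k+3\}$ for $0\le k<m$;
- $\{3k,3k+1\}$ and $\{3k,3k+2\}$ for $1\le k<m$.

On each of them $g\in\{0,1\}$, so $v=g$. The list contains $\emptyset$, and each $j\in N$ is the largest element of exactly one listed coalition. By induction on $j$, the values of an affine function on this list determine all its coefficients.

Take $n=d+1$, $\delta=2^{-d(d+1)-1}$ and $\epsilon=d^4$. With probability at least $2^{-d(d+1)}>\delta$, the sample consists of exactly these coalitions. Then $g$ is the unique least-squares fit, with or without an intercept. Its error is at least $|b_d|-|\psi_d|\ge2^m-2$, which exceeds $\epsilon$ for large $m$.

On the other hand, $\sigma^2=1/4$, $\gamma^2=4d$ and $\log(4/\delta)=O(d^2)$. For any fixed $C$, the right side of (4) is therefore $O(1/d)$. So for large $m$, condition (4) holds and the conclusion fails. ∎
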